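# Correlated Age-of-Information Bandits with Memory: Freshness Is Harder to Learn than Throughput

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source sends status updates over one of $K$ channels. Which channels work in a slot is a known function of a hidden state that takes $n$ values. Earlier work on this model draws the state independently in every slot. Correlation across channels then reduces the regret in Age-of-Information (AoI) just as it reduces the regret in throughput.

We allow the state to have memory, and prove upper and lower bounds on the minimax AoI regret against the best fixed channel. They match up to logarithmic factors, an additive $\sqrt T$ term and constant rescalings of the parameters. With many channels the AoI regret is $T^{1-\Theta(1/\log n)}$, and we find the exact constant in the exponent when failure probabilities are at most $1/2$. Throughput regret, in contrast, remains $O(\sqrt{nT\log K})$. In particular, a Markov chain with $O(\log^2T)$ states can force AoI regret $T^{1-o(1)}$ in a system whose throughput regret is at most $T^{1/2+o(1)}$. Our upper bound requires neither stationarity nor mixing.

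## I. Introduction

In the millimeter band, one obstacle can disable many frequencies and beams at once, so channel outcomes are correlated with one another. Obstacles also persist and move, so the outcomes are correlated over time.

The second kind of correlation matters especially for Age-of-Information (AoI) [2], the time since the monitoring station last received an update. Throughput depends only on how many transmissions fail. AoI also depends on whether the failures are consecutive.

Our starting point is the model of Juneja, Fatale and Moharir [1]. A hidden state decides which of $K$ channels work, through reward functions known to the scheduler. The law of the state is unknown. One transmission therefore says something about many channels, and [1] shows that this can sharply reduce the cost of learning. That analysis draws the state afresh in every slot.

We ask how much the reward functions are worth when the state has memory. For throughput, memory does no harm: on every state sequence, a linear bandit algorithm has regret polynomial in the number of states and logarithmic in $K$. For AoI the answer turns out to be very different.

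### A. Our Contributions

*Lower bound on AoI regret:* A first-order Markov chain on $n$ states can make the scheduler search among about $(n/m)^m$ channels to find an advantage in runs of $m$ failures (Theorem 1). The bound covers all policies, including those that change channel in every slot.

*A matching policy:* For every set of reward functions, we bound AoI regret in terms of the dimensions spanned by their products (Theorem 2). The policy changes channel by a randomized rule under which the effects of the changes on the age cancel.

*Separation of AoI from throughput:* The two bounds determine the minimax rate (Corollaries 1 and 2). Average AoI regret $\varepsilon$ takes $n^{\Theta(\log(1/\varepsilon))}$ slots, against $O(n\log K/\varepsilon^2)$ for throughput.

*What correlation still provides:* Six times the AoI of the best channel is attainable at a learning cost polynomial in $n$, even when outages are long (Theorem 3).

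### B. Related Work

AoI bandits were introduced in [3], and [1] combines them with the correlated bandits of [4]. Both [1] and [3] bound AoI regret by counting uses of sub-optimal channels. Wang et al. [5] prove that AoI regret and throughput regret have the same order, up to a logarithmic factor, when outcomes are independent over time and success rates drift. Our results show that this equivalence fails once outcomes are dependent over time. We know of no earlier separation of this kind. Age-optimal arm identification under Markov dynamics is studied in [6], and competitive ratios for adversarial channels in [7].

Comparison with the best fixed arm is standard for Markovian bandits [8]. Comparison with the best adaptive policy, as in [9], is more demanding, so our lower bound holds for that benchmark too.

For general losses with memory, batching gives regret of order $T^{2/3}$ [10]. This rate is unavoidable even when the loss is the minimum or maximum of two consecutive values [11]. Our handover rule uses the particular form of AoI to avoid batching.

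Several of our tools are known. Hiding a parity or a combination lock in a hidden Markov model is a familiar device [12], [13]. Regret of order $\sqrt{d^mT}$ arises for degree-$m$ polynomial rewards on the $d$-dimensional ball [14]. Here the rewards are linear, all degrees enter at once through the age, and the scheduler may mix channels within one run. Our learner is exponential weights for linear bandits [15], [16], with a variance correction in the spirit of [17].

## II. Setting

### A. Correlated Bandit Model with Memory

A *structure* consists of a finite alphabet $\mathcal X$ and known functions $Y_k:\mathcal X\to\{0,1\}$, $k\in[K]$. Channel $k$ works in state $x$ if $Y_k(x)=1$. We write $Z_k=1-Y_k$ for its failure indicator.

The states $X_1,X_2,\dots$ have an unknown law and are not influenced by the scheduler. In slot $t$ the scheduler picks a channel $k_t$ and sees only $Y_{k_t}(X_t)$. Throughout, $K,T\ge2$ and logarithms are natural.

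**Definition 1 (Reliability).** For $q\in(0,1)$, the state process is *$q$-reliable* if, for all $k$ and $t$,
$$\mathbb P\big(Z_k(X_t)=1\mid X_1,\dots,X_{t-1}\big)\le q .$$

For independent and identically distributed states, this is the condition $\mu_{\min}\ge1-q$ in the notation of [1]. The scheduler knows $q$ and the horizon $T$.

**Definition 2 (Run dimension).** Let $\mathcal V_j\subseteq\mathbb R^K$ be the span of the vectors
$$\big(Z_k(x_1)\cdots Z_k(x_j)\big)_{k\in[K]},\qquad x_1,\dots,x_j\in\mathcal X .$$
The $j$-th *run dimension* is $H_j=\dim\mathcal V_j$.

Each product depends only on the set $\{x_1,\dots,x_j\}$. If $|\mathcal X|\le n$, it follows that
$$H_j\le\min\{K,\ n^j,\ (en/j)^j\}\quad(j\le n),\qquad H_j=H_n\quad(j\ge n).\tag{1}$$
We ignore the trivial structure in which no channel ever fails, so $H_j\ge1$.

**Example 1.** Let a channel be a pair $(u,v)\in[r]^2$ of transmit and receive beams. State $x_u$ blocks transmit beam $u$, and state $y_v$ blocks receive beam $v$. Then $H_1=2r-1$, so $2r-1$ numbers determine all $r^2$ throughputs. The AoI of $(u,v)$ also depends on how often $x_u$ and $y_v$ occur in succession. Correspondingly, $H_2=r^2=K$.

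### B. The AoI Regret Metric

**Definition 3 (AoI and AoI regret).** Under a policy $\rho$, the age satisfies $a_\rho(1)=1$ and $a_\rho(t+1)=1+Z_{k_t}(X_t)\,a_\rho(t)$. Let $a_k(t)$ be the age when channel $k$ is always used. The AoI regret is
$$R_\rho(T)=\mathbb E\sum_{t=1}^Ta_\rho(t)-\min_k\mathbb E\sum_{t=1}^Ta_k(t).$$

For independent and identically distributed states, this is the regret of [1] up to a bounded term from the initial age. Reliability gives $\mathbb Ea_\rho(t)\le1/(1-q)$, so every policy satisfies
$$R_\rho(T)\le Tq/(1-q).\tag{2}$$

**Definition 4 (Minimax regret).** Let $R^*(n,K,T,q)$ be the maximum, over structures with at most $n$ states and $K$ channels, of $\inf_\rho\sup R_\rho(T)$. The supremum is over $q$-reliable processes. Define $R^*_{\rm M}$ in the same way, with the supremum restricted to time-homogeneous Markov chains.

*Throughput regret* is defined as in Definition 3, with the number of failures in place of the total age. Since $Z_k(X_t)$ is linear in an $H_1$-dimensional feature of $k$, [16, Theorem 27.1] gives a policy whose throughput regret on every state sequence is
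$$O\big(\sqrt{H_1T\log K}\big),\qquad H_1\le n.\tag{3}$$

## III. Main Results and Discussion

We state the lower bound, then the upper bounds, and then compare them.

### A. Lower Bound for States with Memory

**Theorem 1 (Lower bound on AoI regret).** Let $q\le1/2$ and let $m$ be an integer with $1\le m<T$. In each case below, if $\Gamma\ge4^{m+3}$, then every policy $\rho$ satisfies
$$R_\rho(T)\ge\frac1{32m}\min\Big\{Tq^m,\ \sqrt{T\,\Gamma\,(q/4)^m}\Big\}\tag{4}$$
on some $q$-reliable process.

(a) Given $n$ and $K$, take $\Gamma=\min\{K,(n/(12m))^m\}$. The claim holds for an explicit structure with at most $n$ states and $K$ channels. The process is a time-homogeneous Markov chain that restarts every $m+1$ slots.

(b) Take any structure that has a state in which all channels work, and a set $\Omega$ of states with two properties: each channel fails on exactly half of $\Omega$, and any two channels agree on a fraction of $\Omega$ between $(1-\zeta)/2$ and $(1+\zeta)/2$. The claim holds for this structure with $\Gamma=\frac12\min\{K,\zeta^{-2m}\}$.

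### B. Upper Bounds for States with Memory

Our policy, Balanced Handover, is specified in the appendix (Algorithms 1 and 2). It draws a new channel whenever a random clock rings. From the channel in use, it estimates the failure runs of all channels up to length $m$.

At each ring, a fair coin decides whether to leave the old channel at once or after its current run of failures has ended. Either rule alone can add to the age. Averaged over the coin and the clock, their effects cancel.

Let
$$L=\Big\lceil\frac{3\log(KT)}{1-q}\Big\rceil,\qquad W_m=1+\sum_{j=1}^mq^jH_j .$$

**Theorem 2 (Upper bound on AoI regret).** For every structure, every $q\in(0,1)$ and every integer $m\ge0$, there is a policy $\rho$ such that, on every $q$-reliable process,
$$R_\rho(T)\le100L^2\sqrt{TW_m\log K}+\frac{Tq^{m+1}}{1-q}.$$

When $q$ is close to one, outages can be long and Theorem 2 needs a large $m$. The next result covers that case at the price of a constant factor.

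**Theorem 3 (Constant-factor guarantee).** For every structure and every $q\in(0,1)$, there is a policy $\rho$ such that, on every $q$-reliable process,
$$\mathbb E\sum_{t=1}^Ta_\rho(t)\le6\min_k\mathbb E\sum_{t=1}^Ta_k(t)+12L^2\sqrt{(1+H_1)T\log K}.$$

### C. Discussion of Implications

Define
$$\Phi(n,K,T,q)=\max_{j\ge1}\ \min\Big\{Tq^j,\ \sqrt{Tq^j\min\{K,(n/j)^j\}}\Big\}.$$
The first entry of the outer minimum is the cost of ignoring runs of length $j$. The second is the cost of learning them.

**Corollary 1 (Minimax AoI regret).** For all $n,K,T$ and all $q\le1/2$,
$$\frac{\Phi(n/12,K,T,q/4)-8\sqrt T}{32\log T}\le R^*_{\rm M}\le R^*\le101L^3\big(\Phi(3n,K,T,q)+\sqrt T\big).$$

The constants that rescale $n$ and $q$ are raised to the power $j$, so the two sides can differ by more than logarithmic factors. They do not change the leading exponent in either of the following regimes.

**Corollary 2 (Separation from throughput).** Fix $q\in(0,1)$.

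(a) Let $n\to\infty$ with $\log T/\log n\to\infty$, $\log T=n^{o(1)}$ and $K\ge T^2$. If $q\le1/2$, both $R^*_{\rm M}$ and $R^*$ equal
$$T^{\,1-(1+o(1))\frac{\log(1/q)}{\log n}}.$$
If $q>1/2$, both equal $T^{1-\Theta(1/\log n)}$.

(b) Let $K\to\infty$ and $n=\lceil\log^2K\rceil$. For all $T\ge K$,
$$R^*_{\rm M}\ge K^{-o(1)}\sqrt{KT}.$$

In case (a), average AoI regret $\varepsilon$ requires $n^{\Theta(\log(1/\varepsilon))}$ slots. Hence no bound of the form $\mathrm{poly}(n,\log K)\,T^{1-c}$ with a fixed $c>0$ is possible, in contrast with (3).

In case (b), throughput regret is $O(\sqrt T\log^{3/2}K)$. At $T=K$ this is $T^{1/2+o(1)}$, while AoI regret is $T^{1-o(1)}$. Moreover, Theorem 2 applied to the alphabet $\{0,1\}^K$ gives AoI regret $\sqrt{KT}$, up to logarithms, without any knowledge of the reward functions. That knowledge is therefore worth almost nothing for AoI here, although it removes the polynomial dependence on $K$ for throughput.

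The difficulty is not confined to specially designed reward functions. Suppose one state is clear for all channels, and each channel fails on an independent, uniformly random half of the remaining states $\Omega$. By Hoeffding's inequality, Theorem 1(b) applies with $\zeta^2=12\log K/|\Omega|$, with probability at least $1-1/K$. When $\log K=n^{o(1)}$, the proof of Corollary 2(a) then gives the same rate over $q$-reliable processes for this random structure.

## IV. Proofs

### A. Proof of Theorem 1

Let $\Omega$ be a finite set. For $k\in[K]$ and $i\in[m]$, let $f_{k,i}:\Omega\to\{-1,1\}$ have average zero. Let $c_i(k,l)$ be the average of $f_{k,i}f_{l,i}$ over $\Omega$. For $\theta\in[K]$ and a sequence of channels $\mathbf k=(k_1,\dots,k_m)$, put
$$C_\theta(\mathbf k)=\prod_{i=1}^mc_i(\theta,k_i).$$
Add a symbol $\circ$ to $\Omega$, with $f_{k,i}(\circ)=0$.

Divide time into frames of $m$ test slots followed by one closing slot. All channels work in the closing slot. In test slot $i$ a symbol $x_i\in\Omega\cup\{\circ\}$ is drawn, and channel $k$ fails if and only if $f_{k,i}(x_i)=1$.

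Let $p_i=q$ for $i<m$, let $p_m=q/2$, and let $\pi=\prod_ip_i=q^m/2$. The law $\nu_i$ gives $\circ$ probability $1-2p_i$ and is otherwise uniform on $\Omega$. Fix $\epsilon\in(0,1/2]$. Under $\mathbb P_\theta$ the frames are independent, and each has law
$$\Big(1-\epsilon\prod_{i=1}^mf_{\theta,i}(x_i)\Big)\prod_{i=1}^m\nu_i(x_i).\tag{5}$$
Let $\mathbb P_0$ be the law with $\epsilon=0$.

Under (5), the symbols $x_1,\dots,x_{m-1}$ are independent with laws $\nu_i$. The conditional law of $x_m$ is at most $(1+\epsilon)\nu_m$. The process is therefore $q$-reliable.

To make it a Markov chain, take the state in test slot $i$ to be $(i,x_i,\sigma_i)$, where $\sigma_i=\prod_{l\le i}f_{\theta,l}(x_l)\in\{-1,0,1\}$. Use one further state for the closing slot. This chain is time-homogeneous and has $3m(|\Omega|+1)+1$ states. The reward functions do not depend on $\theta$.

**Lemma 1 (Law of one frame).** Fix a deterministic policy and its observations before a frame. For a failure pattern $z\in\{0,1\}^m$ with $|z|$ ones, let $\mathbf k(z)$ be the channels it uses in the frame when it observes $z$. Then
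$$\mathbb P_\theta(z)=\mathbb P_0(z)-\epsilon\pi(-1)^{m-|z|}C_\theta(\mathbf k(z)),$$
where $\mathbb P_0(z)=\prod_ip_i^{z_i}(1-p_i)^{1-z_i}$.

*Proof.* The policy observes $z$ exactly when, for each $i$, channel $k_i(z)$ has failure indicator $z_i$ on $x_i$. This is a product event. The failure indicator of channel $k$ is $(f_{k,i}^2+f_{k,i})/2$. Its mean under $\nu_i$ is $p_i$, and its product with $f_{\theta,i}$ has mean $p_ic_i(\theta,k)$. For the success indicator, the two means are $1-p_i$ and $-p_ic_i(\theta,k)$. Substituting in (5) gives the claim. ∎

**Lemma 2 (Regret on the construction).** Suppose $\Gamma\ge4^{m+3}$ and
$$\frac1K\sum_\theta C_\theta(\mathbf k)^2\le\frac1\Gamma\qquad\text{for every }\mathbf k\in[K]^m.\tag{6}$$
Then every policy satisfies (4) under some $\mathbb P_\theta$.

*Proof.* We bound the regret averaged over $\theta$, so it suffices to treat deterministic policies. Let $B=\lfloor T/(m+1)\rfloor\ge T/(4m)$ be the number of complete frames.

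Every frame starts with age one. The ages in its test slots depend only on $z_1,\dots,z_{m-1}$, whose law depends on neither the policy nor $\theta$. The age in the closing slot is $1+g(z)$, where
$$g(z)=\sum_{i=1}^mz_iz_{i+1}\cdots z_m .$$
Note that $\sum_zg(z)=2^m-1$ and $\sum_z(-1)^{m-|z|}g(z)=1$.

Under $\mathbb P_0$ all policies have the same expected total age, say $A_0$. By Lemma 1, always using channel $\theta$ has expected total age $A_0-\epsilon\pi B$ under $\mathbb P_\theta$.

Let $\mathbf k_b(\cdot)$ be the map of Lemma 1 in frame $b$. Define the following function of the observations:
$$U_\theta=\frac1{B2^m}\sum_{b=1}^B\sum_zg(z)\,|C_\theta(\mathbf k_b(z))|\in[0,1].$$
By Lemma 1, the policy's expected total age under $\mathbb P_\theta$ is at least $A_0-\epsilon\pi B2^m\mathbb E_\theta U_\theta$. Its regret is therefore at least
$$\epsilon\pi B\,(1-2^m\mathbb E_\theta U_\theta).\tag{7}$$
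By (6) and the Cauchy–Schwarz inequality, $K^{-1}\sum_\theta U_\theta\le\Gamma^{-1/2}$ for every sequence of observations.

Let $D_\theta=\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)$ for the observations in the $B$ frames. Pointwise, $\mathbb P_\theta\le2\mathbb P_0+2(\sqrt{\mathbb P_\theta}-\sqrt{\mathbb P_0})^2$. The sum of the squares $(\sqrt{\mathbb P_\theta}-\sqrt{\mathbb P_0})^2$ is at most $D_\theta$. Hence
$$\mathbb E_\theta U_\theta\le2\mathbb E_0U_\theta+2D_\theta .$$

Within a frame, (5) gives $\mathbb P_\theta(z)\ge\mathbb P_0(z)/2$. The chain rule and the inequality $\mathrm{KL}\le\chi^2$ then give
$$D_\theta\le\mathbb E_0\sum_{b=1}^B\sum_z\frac{2\epsilon^2\pi^2C_\theta(\mathbf k_b(z))^2}{\mathbb P_0(z)} .$$
We have $\sum_z1/\mathbb P_0(z)=\prod_i(p_i(1-p_i))^{-1}\le2^m/\pi$. By (6), the average of $D_\theta$ is at most $2B\epsilon^2\pi2^m/\Gamma$.

Choose $\epsilon=\min\{1/2,\sqrt{\Gamma/(16B\pi4^m)}\}$. Then
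$$\frac1K\sum_\theta2^m\mathbb E_\theta U_\theta\le\frac{2^{m+1}}{\sqrt\Gamma}+\frac{4B\epsilon^2\pi4^m}{\Gamma}\le\frac12 .$$
By (7), the average regret is at least
$$\frac{\epsilon\pi B}2=\min\Big\{\frac{\pi B}4,\ \frac18\sqrt{\frac{\Gamma\pi B}{4^m}}\Big\}.$$
Since $\pi B\ge Tq^m/(8m)$, this implies (4). ∎

*Proof of Theorem 1.* (a) The condition on $\Gamma$ implies $n\ge48m$. Let $s=2^u$ be the largest power of two with $s\le n/(4m)$. Then $s\ge4$, so $3m(s+1)+1\le4ms\le n$ and $s-1\ge n/(12m)$.

Take $\Omega=\mathbb F_2^u$. As channels take $\min\{K,(s-1)^m\}\ge\Gamma$ distinct words $k=(k^{(1)},\dots,k^{(m)})$ of nonzero vectors in $\mathbb F_2^u$. Put $f_{k,i}(x)=(-1)^{\langle k^{(i)},x\rangle}$. Then $c_i(\theta,k)=\mathbf 1\{\theta^{(i)}=k^{(i)}\}$. For each $\mathbf k$, at most one $\theta$ has $C_\theta(\mathbf k)\ne0$. Thus (6) holds and Lemma 2 applies.

(b) Take $f_{k,i}=2Z_k-1$ on $\Omega$ for all $i$. Identify both $\circ$ and the closing slot with the state in which all channels work. The symbols then form a $q$-reliable process on the given alphabet. By the inequality of arithmetic and geometric means,
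$$\frac1K\sum_\theta C_\theta(\mathbf k)^2\le\frac1{mK}\sum_i\sum_\theta c_i(\theta,k_i)^{2m}\le\frac1K+\zeta^{2m}\le\frac1\Gamma .$$
Lemma 2 applies again. ∎

### B. Proof of Theorem 2

We first analyze the learner of Algorithm 1, and then the handovers of Algorithm 2.

**Lemma 3 (Kiefer–Wolfowitz theorem, [16, Theorem 21.1]).** If $\phi(1),\dots,\phi(K)$ span $\mathbb R^H$, there is a distribution $\kappa$ on $[K]$ such that $A=\sum_k\kappa(k)\phi(k)\phi(k)^\top$ is invertible and $\phi(k)^\top A^{-1}\phi(k)\le H$ for all $k$.

**Lemma 4 (Regret and stability of the learner).** Run Algorithm 1 for $N$ rounds, with $q\in(0,1]$, $V=mW_m$ and $\gamma=\eta^2mV\le1/2$. Let the loss in round $b$ be $\ell_b=\sum_{j=1}^mF_{b,j}$, where $F_{b,j}\in\mathcal V_j\cap[0,1]^K$. Suppose that, given the past, these vectors are independent of the draw $J_b$ and every entry of $F_{b,j}$ has mean at most $q^j$. Then, for every $k$ and $b$,
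$$\mathbb E\sum_{b=1}^N\big(\langle P_b,\ell_b\rangle-\ell_b(k)\big)\le\frac{\log K}\eta+21\eta VN,$$
$$\mathbb E\|P_{b+1}-P_b\|_1\le\delta:=23\eta\sqrt V .$$

*Proof.* Condition on the past and omit the index $b$. Each $F_j$ has the form $F_j(k)=\phi_j(k)^\top y_j$, so $\mathbb E\hat\ell=\mathbb E\ell$. By the Cauchy–Schwarz inequality,
$$\mathbb E\hat\ell(k)^2\le m\sum_j\sum_lP(l)\big(\phi_j(k)^\top A_j^{-1}\phi_j(l)\big)^2q^j=v(k).$$

Taking traces gives $\langle P,v\rangle=m\sum_jq^jH_j\le V$, and so $\langle Q,v\rangle\le2V$. Since $P\ge(\gamma/m)\kappa_j$, Lemma 3 gives $v(k)\le mV/\gamma=\eta^{-2}$.

Clipping changes the mean of $\hat\ell(k)$ by at most $\eta\,\mathbb E\hat\ell(k)^2\le\eta v(k)$. Therefore
$$\mathbb E\ell-2\eta v\le\mathbb E\tilde\ell\le\mathbb E\ell,\qquad|\eta\tilde\ell|\le2,\qquad\mathbb E\langle Q,\tilde\ell^2\rangle\le4\langle Q,v\rangle\le8V.\tag{8}$$

For $|x|\le2$ we have $e^{-x}\le1-x+2x^2$. Summing the logarithms of the normalizing constants of the updates gives
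$$\sum_b\big(\langle Q_b,\tilde\ell_b\rangle-\tilde\ell_b(k)\big)\le\frac{\log K}\eta+2\eta\sum_b\langle Q_b,\tilde\ell_b^2\rangle .$$
By (8), the expected regret of $(Q_b)$ on the losses $\ell_b$ is at most $\log K/\eta+20\eta VN$. Replacing $Q_b$ by $P_b$ costs at most $\gamma m$ per round. This is at most $\eta V$, because $\eta^2m^2\le\gamma\le1$. The first claim follows.

For the second claim, use $|e^{-x}-1|\le4|x|$ for $|x|\le2$ to obtain
$$\|Q_{b+1}-Q_b\|_1\le2\langle Q_b,|e^{-\eta\tilde\ell_b}-1|\rangle\le8\eta\langle Q_b,|\tilde\ell_b|\rangle .$$
By (8), the expectation is at most $8\eta\sqrt{8V}\le\delta$. ∎

We now express the total age through failure runs. Declare every channel successful in slots $t\le0$ and $t\ge T$. This does not change the ages in slots $1,\dots,T$.

Let $F_k[r,s)$ indicate that channel $k$ fails in all of the slots $r,\dots,s-1$. Let $w_k(r)=\sum_{s>r}F_k[r,s)$ be the number of its consecutive failures starting at $r$. Let $w(r)$ be the same count for the transmissions actually made. Counting intervals of failures by their first slot gives
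$$\sum_{t=1}^Ta_k(t)=T+\sum_{r=1}^Tw_k(r),\qquad\sum_{t=1}^Ta_\rho(t)=T+\sum_{r=1}^Tw(r).\tag{9}$$

Let $\mathcal E$ be the event that no channel fails $L$ times in a row. It depends only on the state sequence $X$, and $\mathbb P(\mathcal E^c)\le KTq^L\le T^{-2}$.

In Algorithm 2, let $N(t)$ be the number of rings up to slot $t$. Call $I(t)=J_{N(t)}$ the *nominal channel*. For $r<s$, define
$$G_{kl}(r,s)=F_k[r,s)\,\big(w_l(s)-w_k(s)\big).$$

**Lemma 5 (Handover identity).** On $\mathcal E$, the difference $\sum_r\big(w(r)-w_{I(r)}(r)\big)$ is a sum of one term for each ring. For a ring at $\tau$ with old channel $k$ and new channel $l$, the term is
$$\sum_{r<\tau}G_{kl}(r,\tau)\ \ \text{if the handover is immediate},\qquad-\sum_{s\ge\tau}G_{kl}(\tau-1,s)\ \ \text{if it is deferred}.$$

*Proof.* Rings are at least $2L$ slots apart. If $r$ is at distance at least $L$ from every ring, the nominal channel is used throughout $[r,r+L)$ and succeeds there. So $w(r)=w_{I(r)}(r)$. Every other slot lies in $(\tau-L,\tau+L)$ for exactly one ring $\tau$, and we treat each such interval separately.

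Suppose the handover is immediate. For $r\ge\tau$ we have $w(r)=w_l(r)$. For $r<\tau$ we have $w(r)=w_k(r)$ unless $F_k[r,\tau)=1$. In that case $w(r)=\tau-r+w_l(\tau)$ and $w_k(r)=\tau-r+w_k(\tau)$. In both cases the difference is $G_{kl}(r,\tau)$.

Suppose the handover is deferred. A run that starts before $\tau$ is completed on channel $k$, so $w(r)=w_k(r)$ for $r<\tau$. For $s\ge\tau$ we have $w(s)=w_k(s)$ if $F_k[\tau-1,s)=1$, and $w(s)=w_l(s)$ otherwise. The difference from $w_l(s)$ is $-G_{kl}(\tau-1,s)$. ∎

Each quantity $G_{kl}(r,s)$ thus enters with a plus sign for an immediate handover at $s$, and with a minus sign for a deferred handover at $r+1$. The clock makes these two events almost equally likely.

To see this, let $\chi_t$ indicate a ring at $t\in[T]$. Its mean $\lambda$ does not depend on $t$, and $1/(6L)\le\lambda\le1/(2L)$. Put $\bar P_t=P_{N(t-2L)+1}$. If the $b$-th ring is at $t$, then $\bar P_t=P_b$. The vector $\bar P_t$ involves only the marks $\xi_u$ with $u\le t-2L$, while $\chi_t$ involves only later marks. Hence
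$$\chi_t\ \text{is independent of}\ (X,\bar P_t).\tag{10}$$

Conditionally on the clock, Lemma 4 applies with $F_{b,j}(k)=F_k[\tau_b+L,\tau_b+L+j)$. Indeed, these slots precede the next ring, channel $J_b$ is used in them, and reliability bounds the conditional means by $q^j$. Also, the sequence $(P_b,J_b)$ does not depend on the handover coins.

**Lemma 6 (Cost of handovers).** Under Algorithm 2 with $\gamma\le1/2$,
$$\mathbb E\sum_{r=1}^Tw(r)\le\mathbb E\sum_{r=1}^Tw_{I(r)}(r)+2TL\delta+1 .$$

*Proof.* The event $\mathcal E^c$ contributes at most $T^2\mathbb P(\mathcal E^c)\le1$. Let $\Pi_s(k,l)$ be the probability, given $X$, of a ring at $s$ with old channel $k$ and new channel $l$. On $\mathcal E$, Lemma 5 shows that the conditional mean of the difference given $X$ is
$$\frac12\sum_{r<s}\sum_{k,l}G_{kl}(r,s)\big(\Pi_s(k,l)-\Pi_{r+1}(k,l)\big).\tag{11}$$
Here $|G_{kl}(r,s)|\le L$, and $G_{kl}(r,s)=0$ unless $1\le r<s\le T$ and $s-r<L$.

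Let $M_s=\mathbb E[\bar P_s\otimes\bar P_s\mid X]$. Condition on $X$ and the clock, and suppose $s=\tau_b$. The law of $(J_{b-1},J_b)$ is then the mean of $e_{J_{b-1}}\otimes P_b$, where $e_k$ is the $k$-th unit vector.

Write $d=\|P_b-P_{b-1}\|_1$. Replacing $P_b$ by $P_{b-1}$ changes this matrix by at most $d$ in entrywise $\ell_1$ norm. The result has the same mean as $P_{b-1}\otimes P_{b-1}$, which is within $2d$ of $P_b\otimes P_b=\bar P_s\otimes\bar P_s$. By (10) and Lemma 4,
$$\mathbb E\|\Pi_s-\lambda M_s\|_1\le3\lambda\delta .$$

If $|s-s'|\le L$, at most one update separates $\bar P_s$ from $\bar P_{s'}$, and the clock determines which. So $\mathbb E\|M_s-M_{s'}\|_1\le2\delta$, and
$$\mathbb E\|\Pi_s-\Pi_{s'}\|_1\le8\lambda\delta\le4\delta/L .$$
At most $TL$ pairs $(r,s)$ contribute to (11). Its expectation on $\mathcal E$ is therefore at most $\frac12\cdot TL\cdot L\cdot4\delta/L=2TL\delta$. ∎

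*Proof of Theorem 2.* If $m=0$ or $T<2L^2\log K$, the claim follows from (2), since $1/(1-q)\le L$. Otherwise, suppose first that $m\le L$. Run Algorithm 2 with $\eta=\sqrt{L\log K/(VT)}$. Then $\gamma=mL\log K/T\le1/2$.

Let $h_r(k)=\min\{w_k(r),m\}$, so that $\ell_b=h_{\tau_b+L}$. The channel $I(r)$ is chosen before $X_r$ is drawn. By reliability,
$$\mathbb Ew_{I(r)}(r)\le\mathbb Eh_r(I(r))+\frac{q^{m+1}}{1-q}.$$

The slots $r\le L$ contribute at most $L^2$ to $\sum_rh_r(I(r))$. For $r>L$, the interval $(r-3L,r]$ contains at most two rings. So the indices $N(r)$ and $N(r-3L)+1$ differ by at most one, and
$$\mathbb Eh_r(I(r))=\mathbb E\langle P_{N(r)},h_r\rangle\le\mathbb E\langle\bar P_{r-L},h_r\rangle+L\delta .$$

By (10), Lemma 4 and $\mathbb EN(T)=\lambda T$, every $k$ satisfies
$$\lambda\,\mathbb E\sum_{t=1}^T\big(\langle\bar P_t,h_{t+L}\rangle-h_{t+L}(k)\big)=\mathbb E\sum_{b=1}^{N(T)}\big(\langle P_b,\ell_b\rangle-\ell_b(k)\big)\le\frac{\log K}\eta+21\eta V\lambda T .$$

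Finally, $\sum_th_{t+L}(k)\le\sum_rw_k(r)$. Combining these bounds with (9) and Lemma 6 gives
$$R_\rho(T)\le\frac{6L\log K}\eta+21\eta VT+3TL\delta+L^2+1+\frac{Tq^{m+1}}{1-q}.$$
The first three terms sum to $27\sqrt{LVT\log K}+69L\sqrt{LT\log K}$. Since $V\le LW_m$, all terms but the last sum to at most $98L^2\sqrt{TW_m\log K}$.

If $m>L$, use the policy for $L$. Then $W_L\le W_m$ and $Tq^{L+1}/(1-q)\le L$, so the stated bound holds again. ∎

### C. Proof of Theorem 3

**Lemma 7 (Age-weighted comparison).** For every state sequence, every sequence of choices and every channel $k$,
$$\sum_{t=1}^Ta_\rho(t)\le6\sum_{t=1}^Ta_k(t)+\frac12\sum_{t=1}^Ta_\rho(t)^2\big(Z_{k_t}(X_t)-Z_k(X_t)\big).$$

*Proof.* Split $[T]$ into maximal intervals on which $a_\rho$ runs through $1,2,\dots,g$. Fix one such interval. Let $y_1<\dots<y_r$ be the positions before $g$ at which channel $k$ works. Put $y_0=0$, $y_{r+1}=g$ and $d_i=y_{i+1}-y_i$.

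On this interval, $\sum a_k(t)\ge\sum_id_i(d_i+1)/2$. The weighted sum in the statement is at least $\sum_{i\le r}y_i^2-g^2$.

The inequality $(y_i-2d_i)^2\ge0$ can be written as $2y_{i+1}^2-2y_i^2\le y_i^2+6d_i^2$. Summing over $0\le i\le r$ gives
$$g^2\le6\sum_id_i^2+\Big(\sum_{i\le r}y_i^2-g^2\Big).$$
Add $g=\sum_id_i$ to both sides, divide by two, and sum over the intervals. ∎

*Proof of Theorem 3.* If $T<2\log K$, use (2). Otherwise run Algorithm 1 with one round per slot, with $m=1$ and with its parameter $q$ set to one. Transmit on $k_t=J_t$, and use the loss
$$\ell_t(k)=\min\{a_\rho(t)/L,1\}^2\,Z_k(X_t).$$
Here $V=1+H_1$. With $\eta=\sqrt{\log K/(VT)}$, Lemma 4 gives
$$\mathbb E\sum_t\big(\ell_t(k_t)-\ell_t(k)\big)\le22\sqrt{VT\log K}.$$

If $a_\rho(t)\le L$ throughout, Lemma 7 shows that
$$\sum_ta_\rho(t)-6\sum_ta_k(t)-\frac{L^2}2\sum_t\big(\ell_t(k_t)-\ell_t(k)\big)\le0 .$$
The complementary event has probability at most $Tq^L\le T^{-2}/8$. On it, the left side is at most $T^2+TL^2/2$, so it contributes at most $L^2$ in expectation. The theorem follows. ∎

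### D. Proofs of the Corollaries

*Proof of Corollary 1.* For the upper bound, let $m+1$ be the first index $j$ with $H_j>Tq^j$. Then $m\le L$, because $H_j\ge1$. Put
$$\Psi=\max_j\min\{Tq^j,\sqrt{Tq^jH_j}\}.$$
The choice of $m$ gives $TW_m\le T+L\Psi^2$ and $Tq^{m+1}\le\Psi$. Since $\log K\le L$, Theorem 2 gives regret at most $101L^3(\Psi+\sqrt T)$. By (1), the maximum in $\Psi$ is attained at some $j\le n$, and $\Psi\le\Phi(3n,K,T,q)$.

For the lower bound, consider the $j$-th term of $\Phi(n/12,K,T,q/4)$. It is at most $8\sqrt T$ if $j>\log T$ or if $\min\{K,(n/(12j))^j\}<4^{j+3}$. Otherwise, Theorem 1(a) with $m=j$ shows that it is at most $32R^*_{\rm M}\log T$. ∎

*Proof of Corollary 2.* A $\frac12$-reliable process is $q$-reliable for every $q>1/2$. We may therefore assume $q\le1/2$ in the lower bounds.

(a) Let $M=\log T/\log n$ and fix $\beta\in(0,1)$. For the upper bound, delete duplicate channels. Then $K\le2^n$ and $L=O(n)$. With $m=\lfloor(1-\beta)M\rfloor$, (1) gives $W_m\le2n^m\le2T^{1-\beta}$. By Theorem 2,
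$$R^*/T\le n^{O(1)-\beta M/2}+O\big(q^{(1-\beta)M}\big)=O\big(q^{(1-\beta)M}\big).$$

For the lower bound, take $m=\lceil(1+\beta)M\rceil=n^{o(1)}$. Then $(n/(12m))^m\ge T^{1+\beta-o(1)}$ and $4^m=T^{o(1)}$. So eventually $\Gamma\ge4^{m+3}T$, and Theorem 1(a) gives $R^*_{\rm M}/T\ge q^m/(32m)$. Take logarithms and let $\beta\to0$.

(b) Take $m=\lceil\log K/\log\log K\rceil$. For large $K$ we have $n/(12m)\ge\log K$, so $\Gamma=K\ge4^{m+3}$. Since $(q/4)^m/m=K^{-o(1)}$ and $T\ge K$, Theorem 1(a) gives the claim. ∎

## V. Conclusions and Future Work

When the hidden state has no memory, learning the freshest channel is essentially the same problem as learning the most reliable one. With memory the two problems separate. Throughput regret is controlled by the first run dimension. AoI regret involves all of them, and they can reach the number of channels after a few slots.

Three questions remain open. First, for $q>1/2$ the constant in the exponent of Corollary 2(a) lies between $\log(1/q)$ and $\log2$, and we have not determined it. Second, we do not know how far the factor six in Theorem 3 can be lowered at a learning cost polynomial in $n$ and $1/(1-q)$. Third, our policies keep one weight per channel, and faster implementations would be useful for large structured families.

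## Appendix

**Algorithm 1: Run Learner**

*Input:* the reward functions, $m$, $q$ and $\eta$.

*Initialize:* For each $j\le m$, let $\phi_j(1),\dots,\phi_j(K)\in\mathbb R^{H_j}$ be the rows of a matrix whose columns form a basis of $\mathcal V_j$. Let $\kappa_j$ be the distribution of Lemma 3 for these vectors. Set $V=mW_m$ and $\gamma=\eta^2mV$, and let $Q_1$ be uniform on $[K]$.

In round $b=1,2,\dots$:

1. Set $P_b=(1-\gamma)Q_b+\frac\gamma m\sum_j\kappa_j$ and $A_j=\sum_kP_b(k)\phi_j(k)\phi_j(k)^\top$.
2. Draw $J_b\sim P_b$ and observe $F_{b,1}(J_b),\dots,F_{b,m}(J_b)$.
3. For every $k$, compute
$$\hat\ell_b(k)=\sum_{j=1}^m\phi_j(k)^\top A_j^{-1}\phi_j(J_b)\,F_{b,j}(J_b),\qquad v_b(k)=m\sum_{j=1}^mq^j\phi_j(k)^\top A_j^{-1}\phi_j(k).$$
4. Clip $\hat\ell_b(k)$ to $[-1/\eta,1/\eta]$ and subtract $\eta v_b(k)$. Call the result $\tilde\ell_b(k)$.
5. Set $Q_{b+1}(k)\propto Q_b(k)\exp(-\eta\tilde\ell_b(k))$.

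**Algorithm 2: Balanced Handover**

*Input:* $T$, $L$ and an instance of Algorithm 1 with $m\le L$.

*Initialize:* Draw independent marks $\xi_t\sim\mathrm{Bernoulli}(1/(2L))$ for $2-2L\le t\le T$. The clock rings at $t\in[T]$ if $\xi_t=1$ and $\xi_{t-1}=\dots=\xi_{t-2L+1}=0$. Let $\tau_1<\tau_2<\cdots$ be the rings. Draw $J_0$ from $P_0:=P_1$ and use it until the first ring. Treat slots $t\le0$ and $t\ge T$ as successful.

At ring $b=1,2,\dots$:

1. Obtain $J_b$ from Algorithm 1 and toss a fair coin.
2. On heads (*immediate handover*), use $J_b$ from slot $\tau_b$ until the next ring.
3. On tails (*deferred handover*), use $J_{b-1}$ in each slot $s\in[\tau_b,\tau_b+L)$ such that it failed in all of the slots $\tau_b-1,\dots,s-1$. Use $J_b$ in all other slots until the next ring.
4. For $j=1,\dots,m$, report $F_{b,j}(J_b)=1$ to Algorithm 1 if all transmissions in slots $\tau_b+L,\dots,\tau_b+L+j-1$ failed, and $0$ otherwise.
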